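# Distributed Inference for the Extreme Value Index with Locally Chosen Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies divide-and-conquer estimation of a positive extreme value index when each of $k$ machines picks the number of exceedance ratios in its Hill estimator after seeing its own data. The central machine knows that this number lies in a window $\{d,\dots,D\}$, $d<D$, but not how it was chosen. For Pareto observations, the minimax relative error over all ways of combining the reports has order
$$\frac1{\sqrt{kD}}+\min\left\{\sqrt{\frac{D-d}{dD}},\ \frac{D-d}{\log k}\log\Big(e+\frac{\log k}{D}\Big)\right\}.$$
Thus the oracle rate can be kept if and only if $k(D-d)=O(d)$. For a fixed window, the usual average can be inconsistent. The minimax error is then asymptotically $(D-d)\log\log k/(2\log k)$, and it is attained by taking a maximum instead of an average. If each machine holds at least $(D+\log k)^3$ observations, the lower bounds persist for rules that see only the shape of the Hill plot. The upper bounds extend in probability, with an explicit bias term, to the whole Fréchet domain of attraction when the local sample size is of larger order than $D+\log k$.

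*Keywords:* Extreme value index, Distributed Hill estimator, Threshold selection, Minimax risk

## 1 Introduction

When data are spread over machines and cannot be pooled, a divide-and-conquer (DC) algorithm computes an estimate on each machine and averages the results. It has the oracle property if it behaves asymptotically like the estimator based on the pooled data.

Chen et al. (2022a) established this property for the Hill (1975) estimator. Let $F$ be the distribution function of a positive random variable and let $U=(1/(1-F))^{\leftarrow}$. Assume $F\in\mathcal D(G_\gamma)$ with $\gamma>0$, that is, $U$ is regularly varying with index $\gamma$. Suppose that $n=mk$ independent observations from $F$ are stored in $k$ machines, and that $M_j^{(1)}\ge\dots\ge M_j^{(m)}$ are the order statistics in machine $j$. The Hill plot of this machine is
$$H_j(t)=\frac1t\sum_{i=1}^t\big(\log M_j^{(i)}-\log M_j^{(t+1)}\big),\qquad t=1,\dots,m-1 .$$
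The machine reports $\hat\gamma_j=H_j(d_j)$, and the distributed Hill estimator is $\hat\gamma_{DH}=k^{-1}\sum_{j=1}^k\hat\gamma_j$.

Chen et al. (2022a) allow the numbers $d_j$ to differ across machines. Daouia et al. (2024) correct the asymptotic variance for that case and derive optimal weights. Chen et al. (2022b) remove the second order bias, and Chen et al. (2021) treat other tail quantities. In these works the $d_j$ are deterministic.

In practice, the number of exceedances is usually chosen from the data, often by looking at the Hill plot; see Belzile and Davison (2026). Consider banks that report tail index estimates to a regulator. The regulator can prescribe a range for $d_j$ and ask which value was used. It can hardly verify why that value was used. This paper asks how well $\gamma$ can be estimated from such reports.

We fix a window $1\le d<D<m$. A *selection rule* is a measurable, possibly randomized, map from the sample in one machine to $d_j\in\{d,\dots,D\}$. Machines may use different rules and randomize independently. The central machine receives the pairs $(d_j,\hat\gamma_j)$ and does not know the rules.

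It is not surprising that selection can bias an average. The question is whether another use of the reports can undo the bias, given that the $d_j$ are disclosed and $k$ is large. We determine the minimax rate in the Pareto model for every window, and the exact constant for fixed windows. Even the freedom to choose between two neighbouring fixed values lowers the best rate from $k^{-1/2}$ to $\log\log k/\log k$. Chen et al. (2022a) motivate their study by the endpoint of a distribution, for which local results should be combined by a maximum rather than an average. Under unknown selection from a fixed window, the same turns out to be true for the extreme value index.

Specified data-driven thresholds for a single sample are analysed by Boucheron and Thomas (2015) and Drees et al. (2020), among others. Kirichenko and Grünwald (2020) study minimax rates for one data stream under adversarial stopping. Andrews and Kasy (2019) and Cai et al. (2026) correct collections of studies for selective reporting by modelling the selection. We are not aware of earlier minimax results for many reports with unrestricted selection of the threshold.

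Our lower bound starts from a duality of the kind used by Strassen (1965) and Artstein (1983). Its main ingredient is a bound on the probability that a Gamma random walk lies in two prescribed sets at two different times. This bound plays the role that the inequality of Borell (1985) plays for Gaussian variables. One step in its proof adapts the smoothing argument of Ledoux (1994).

Section 2 gives the main results. Section 3 treats a class of harmless rules and non identically distributed observations. Section 4 contains the proofs.

## 2 Main Results: Unknown Selection Rules

Limits are taken as $n\to\infty$ with $k\to\infty$, and $m,d,D$ may depend on $n$. Write
$$w=D-d,\qquad L=\log k,\qquad a_n=\sqrt{\frac{w}{dD}},\qquad b_n=\frac wL\log\Big(e+\frac LD\Big).$$
Let $\Gamma_t$ denote the sum of the first $t$ terms of an i.i.d. standard exponential sequence.

For general $F$ we need the following condition. For bounded $D$ it is the condition on $k$ and $m$ in Chen et al. (2022a).

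**Condition A.** $k\to\infty$ and $m/(D+\log k)\to\infty$.

The distance from a Pareto tail is measured by
$$\omega(y)=\sup_{s\ge y,\ x\ge1}\frac{|\log U(sx)-\log U(s)-\gamma\log x|}{1+\log x},\qquad \omega_n=\omega\Big(\frac m{16(D+L)}\Big).$$
By Potter's bounds, $\omega_n\to0$ for every $F\in\mathcal D(G_\gamma)$ under Condition A. Under the usual second order condition with auxiliary function $A$ and index $\rho<0$, we have $\omega(y)=O(|A(y)|)$; see Theorem B.2.18 in de Haan and Ferreira (2006). For the Pareto distribution $F(x)=1-x^{-1/\gamma}$, $x\ge1$, we have $\omega=0$.

### 2.1 Combining the reports by an average

Define $\beta^-=\mathbb E\min_{d\le t\le D}\Gamma_t/t$ and $\beta^+=\mathbb E\max_{d\le t\le D}\Gamma_t/t$.

**Theorem 2.1.** Suppose $F\in\mathcal D(G_\gamma)$ with $\gamma>0$ and Condition A holds. For any selection rules,
$$\hat\gamma_{DH}=\frac{\gamma}{kD}\,G_n+O_P(a_n+\omega_n),$$
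where $G_n$ has the law of $\Gamma_{kD}$. If every machine reports the lowest, respectively highest, value of its Hill plot in the window, then
$$\hat\gamma_{DH}=\gamma\beta^\mp+O_P\big((kd)^{-1/2}+\omega_n\big).$$

**Remark 2.1.** All other rules give values between these two extremes.

For $D=d+1$, the independence of $\Gamma_d/\Gamma_{d+1}$ and $\Gamma_{d+1}$ gives $\beta^\pm=1\pm d^d/(d+1)^{d+1}$. The worst-case bias is thus $25\%$ for the window $\{1,2\}$ and $4.3\%$ for $\{8,9\}$.

For $d=1$ and $D\to\infty$, we get $\beta^-\to1/2$ and $\beta^+\to\pi^2/6$. Indeed, by classical results on the Poisson process (Pyke, 1959), $\inf_t\Gamma_t/t$ is uniform on $(0,1)$ and $\sup_t\Gamma_t/t$ has the law of $\Gamma_1/(1-e^{-\Gamma_1})$.

### 2.2 Combining the reports by a maximum

Let $x_t$ solve $\mathbb P(\Gamma_t>x_t)=1/k$, and define
$$\hat\gamma_{\max}=\frac{2}{x_d+x_D}\max_{1\le j\le k}d_j\hat\gamma_j .$$
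This estimator needs only one number, $d_j\hat\gamma_j$, from each machine.

**Theorem 2.2.** Suppose $F\in\mathcal D(G_\gamma)$ with $\gamma>0$, Condition A holds and $L\ge4D$. For any selection rules, $\hat\gamma_{\max}-\gamma=O_P(b_n+\omega_n)$. If $d$ and $D$ are fixed, then
$$\Big|\frac{\hat\gamma_{\max}}\gamma-1\Big|\le\frac{w\log L}{2L}+O_P\Big(\frac1L+\omega_n\Big).$$

In particular, for a fixed window, $\hat\gamma_{\max}$ is consistent under every rule without any second order condition.

### 2.3 Combining the reports in an arbitrary way

We now show that the better of these two estimators is rate optimal. Call a selection rule a *shape rule* if it depends on the sample only through the ratios $H_j(t)/H_j(m-1)$. Such a rule is invariant under $X\mapsto cX^a$ for $a,c>0$. For Pareto data, the law of its choice does not depend on $\gamma$.

**Theorem 2.3.** There are universal constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $1\le d<D<m$ and $\gamma_0,\gamma_1>0$, with
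$$|\log(\gamma_1/\gamma_0)|\le c\min(a_n,b_n).\tag{2.1}$$
Then there are selection rules $\tau_0,\tau_1$ such that $\|\mathbb Q_0-\mathbb Q_1\|_{TV}\le3/L$. Here $\mathbb Q_i$ is the joint law of all $k$ reports when the data are Pareto with index $\gamma_i$ and every machine uses $\tau_i$. If $m\ge(D+L)^3$, both rules can be taken to be shape rules.

If $d$, $D$ and $\xi\in(0,1)$ are fixed, the same conclusions hold for all sufficiently large $k$ with (2.1) replaced by
$$|\log(\gamma_1/\gamma_0)|\le(1-\xi)\,w\log L/L.\tag{2.2}$$

Fix a nondegenerate compact interval $\Theta\subset(0,\infty)$. For Pareto data, define the minimax risk
$$\mathcal R_n=\inf_T\ \sup_{\gamma\in\Theta}\ \sup_{\text{rules}}\ \mathbb E\,|T/\gamma-1|,$$
where $T$ ranges over all measurable functions of $(d_j,\hat\gamma_j)_{j\le k}$.

**Theorem 2.4.** Uniformly over $1\le d<D<m$ and $k\ge k_0$, with constants depending only on $\Theta$,
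$$\mathcal R_n\asymp(kD)^{-1/2}+\min(a_n,b_n).$$
This rate is attained by $\hat\gamma_{\max}$ if $L\ge4D$ and $b_n<a_n$, and by $\hat\gamma_{DH}$ otherwise. If $d<D$ are fixed, then
$$\mathcal R_n\sim\frac{D-d}2\cdot\frac{\log\log k}{\log k},$$
and $\hat\gamma_{\max}$ is asymptotically minimax. If $m\ge(D+L)^3$, all these statements remain true when the supremum is restricted to shape rules.

The oracle Hill estimator with $kD$ exceedance ratios has rate $(kD)^{-1/2}$. In the absence of asymptotic bias, its limit law is $N(0,\gamma^2)$. The next corollary tells when this performance survives selection.

**Corollary 2.1.**

(i) $\mathcal R_n\to0$ if and only if $\min(1/d,\ D/\log k)\to0$.

(ii) $\mathcal R_n=O((kD)^{-1/2})$ if and only if $k(D-d)=O(d)$.

(iii) Under the conditions of Theorem 2.1, if $k(D-d)=o(d)$ and $\sqrt{kD}\,\omega_n\to0$, then $\sqrt{kD}(\hat\gamma_{DH}-\gamma)\xrightarrow{d}N(0,\gamma^2)$ for any selection rules. If $k(D-d)/d\not\to0$, no estimator has this limit in the Pareto model uniformly over $\gamma\in\Theta$ and the rules.

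**Remark 2.2.** The lower bounds are worst-case statements. The rules in Theorem 2.3 depend on $k$, $\gamma_0$ and $\gamma_1$, and they come from a minimax argument. We do not claim that any particular rule in common use is this harmful. The bounds also do not apply when the rule is known to the central machine. Since $\hat\gamma_{\max}$ converges very slowly, the practical advice is to prescribe the $d_j$, or at least the way they are chosen.

## 3 Blind Rules and Non Identically Distributed Observations

Dependence of $d_j$ on the data is not harmful in itself. Call a rule *blind* if, for each $t$, the event $\{d_j=t\}$ is determined by $M_j^{(t+1)},\dots,M_j^{(m)}$ and the randomization. For example, a machine may start at $t=D$ and raise the threshold until a diagnostic based on the observations at or below it is satisfied. For such rules, weights proportional to $d_j$, as in Daouia et al. (2024), recover the oracle limit for any window.

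**Theorem 3.1.** Suppose $F\in\mathcal D(G_\gamma)$ with $\gamma>0$, Condition A holds and $\sqrt{kD}\,\omega_n\to0$. If all rules are blind, then with $N=\sum_jd_j$,
$$\sqrt N\Big(\frac1N\sum_{j=1}^kd_j\hat\gamma_j-\gamma\Big)\xrightarrow{d}N(0,\gamma^2).$$

Next, let the observations in machine $j$ follow $F_{k,j}$, and let $\omega_{k,j}$ be the corresponding function $\omega$, defined with a common $\gamma>0$.

**Condition B.** $\bar\omega(y):=\sup_k\max_{j\le k}\omega_{k,j}(y)\to0$ as $y\to\infty$.

Rescaling the data in a machine does not change $\omega_{k,j}$. Condition B therefore places no restriction on the scales of the machines.

**Theorem 3.2.** Under Conditions A and B, Theorems 2.1, 2.2 and 3.1 hold with $\omega$ replaced by $\bar\omega$.

## 4 Proofs

### 4.1 Preliminary

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Let $f_t$ be the density of $\Gamma_t$; it is log-concave. For $|a|<1$,
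$$\log\mathbb Ee^{a(\Gamma_t-t)}\le\frac{ta^2}{2(1-|a|)} .\tag{4.1}$$
Hence each of the events $\pm(\Gamma_t-t)>\sqrt{2tx}+x$ has probability at most $e^{-x}$. By Stirling's formula,
$$\sup f_t\le Ct^{-1/2},\qquad f_t(te^x)\ge ct^{-1/2}\exp\{-x-t(e^x-1-x)\}.\tag{4.2}$$

Write $M_j^{(i)}=U(Z_j^{(i)})$, where the $Z_j^{(i)}$ are order statistics of standard Pareto samples, and put $\Gamma_{j,t}=\sum_{i\le t}\log(Z_j^{(i)}/Z_j^{(t+1)})$. By Rényi (1953), the sequences $(\Gamma_{j,t})_{t<m}$ are independent copies of $(\Gamma_t)_{t<m}$. Moreover, $\Gamma_{j,t}$ is independent of $(Z_j^{(t+1)},\dots,Z_j^{(m)})$. For Pareto data, $tH_j(t)=\gamma\Gamma_{j,t}$.

**Lemma 4.1.** Under Condition A, with probability tending to one,
$$|tH_j(t)-\gamma\Gamma_{j,t}|\le\omega_n(t+\Gamma_{j,t})\quad\text{for all }j\le k,\ t\le D.$$

*Proof.* Put $\mu=16(D+L)$. The number of the $Z_j^{(i)}$ in machine $j$ that exceed $m/\mu$ is binomial with mean $\mu$. It is at most $D$ with probability at most $e^{-\mu/8}\le k^{-2}$. So $\min_jZ_j^{(D+1)}\ge m/\mu$ with probability at least $1-1/k$. On this event, apply the definition of $\omega$ with $s=Z_j^{(t+1)}$ and $sx=Z_j^{(i)}$, and sum over $i\le t$. □

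**Lemma 4.2.** If $L\ge4D$, then for $t\le D$,
$$L\le x_t\le2L,\qquad\mathbb E\big|\max_j\Gamma_{j,t}-x_t\big|\le C,\qquad x_D-x_d\le Cw\log(e+L/D).$$
For fixed $t$, $x_t=L+(t-1)\log L+O(1)$.

*Proof.* We have $L=x_1\le x_t\le t+\sqrt{2tL}+L\le2L$. For $x\ge2D$,
$$\frac{\mathbb P(\Gamma_t>x)}{f_t(x)}=\int_0^\infty(1+y/x)^{t-1}e^{-y}\,dy\in[1,2].\tag{4.3}$$
This gives the expansion for fixed $t$. It also shows that the hazard rate is at least $1/2$ on $[L/2,\infty)$. Hence $\mathbb P(\max_j\Gamma_{j,t}>x_t+y)\le e^{-y/2}$ for $y\ge0$, and $\mathbb P(\max_j\Gamma_{j,t}<x_t-y)\le\exp(-e^{y/2})$ for $0\le y\le L/2$. The range $L/2\le y\le2L$ contributes at most $2L\exp(-e^{L/4})\le C$ to the expectation. This proves the second claim.

Finally, $(D-1)!/(d-1)!\ge\{(D-1)/e\}^w$. So (4.3) gives $\mathbb P(\Gamma_D>x_d)\le2k^{-1}(4eL/D)^w$, and the hazard bound yields $x_D-x_d\le2\log2+2w\log(4eL/D)$. □

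The remaining lemmas serve the lower bound. For Borel sets $\mathbf B=(B_d,\dots,B_D)$ in $\mathbb R$, define the following subsets of $\mathbb R^D$:
$$\mathrm{All}(\mathbf B)=\{s:s_t\in B_t\text{ for all }d\le t\le D\},\qquad\mathrm{Some}(\mathbf B)=\{s:s_t\in B_t\text{ for some }d\le t\le D\}.$$

**Lemma 4.3.** Let $Q_0,Q_1$ be probability measures on $\mathbb R^D$. There are randomized maps $\tau_0,\tau_1:\mathbb R^D\to\{d,\dots,D\}$ such that the laws of $(\tau_i,s_{\tau_i})$ under $Q_i$, $i=0,1$, have total variation distance at most
$$\sup_{\mathbf B}\big\{Q_1(\mathrm{All}(\mathbf B))-Q_0(\mathrm{Some}(\mathbf B))\big\}.$$

*Proof.* A randomized map $\tau_i$ is a vector $\pi^i=(\pi^i_t)$ of nonnegative functions with sum one. These vectors form a convex, weakly compact subset of $L^2(Q_i)^{w+1}$. The distance in question is the supremum, over Borel functions $0\le\phi_t\le1$, of
$$\int\sum_t\pi^1_t(s)\phi_t(s_t)\,dQ_1-\int\sum_t\pi_t^0(s)\phi_t(s_t)\,dQ_0 .$$
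This expression is affine in $\phi$, and affine and weakly continuous in $(\pi^0,\pi^1)$. By the minimax theorem of Fan (1953), the minimum over $(\pi^0,\pi^1)$ and the supremum over $\phi$ can be interchanged. For fixed $\phi$, the minimum is
$$\int\min_t\phi_t(s_t)\,dQ_1-\int\max_t\phi_t(s_t)\,dQ_0=\int_0^1\big\{Q_1(\mathrm{All}(\mathbf B^r))-Q_0(\mathrm{Some}(\mathbf B^r))\big\}dr,$$
where $B_t^r=\{\phi_t>r\}$. □

Let $P_\theta$ be the law of $\theta(\Gamma_1,\dots,\Gamma_D)$.

**Lemma 4.4.** Let the event $E$ depend only on $s_1,\dots,s_t$, and let $0<\lambda_0<\lambda_1$. If $P_1(E)\le e^{-\lambda_1}$ and
$$|\log\theta|\le\frac{\lambda_1-\lambda_0}{\sqrt{2t\lambda_1}+\lambda_1},$$
then $P_\theta(E)\le e^{-\lambda_0}$.

*Proof.* We may assume $P_1(E)>0$. Put $\lambda(\eta)=-\log P_{e^\eta}(E)$. Then $-\lambda'(\eta)$ is the conditional mean, given $E$, of the score $e^{-\eta}s_t-t$. The score has the law of $\Gamma_t-t$. By Jensen's inequality and (4.1),
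$$|\lambda'|\le\inf_{0<a<1}\Big\{\frac\lambda a+\frac{ta}{2(1-a)}\Big\}=\sqrt{2t\lambda}+\lambda .$$
So $\lambda$ cannot pass from $\lambda_1$ to a value below $\lambda_0$ within an interval of the stated length. □

The next lemma is the main step. It says that the walk cannot lie in two given sets much of the time that it lies in one of them.

**Lemma 4.5.** Let $t>d$, $v=t-d$ and $u=e^{-\ell}\le2/3$. Suppose that $\mathbb P(\Gamma_d\in B\text{ or }\Gamma_t\in B')\le u$, and put $E=\{\Gamma_d\in B,\ \Gamma_t\in B'\}$. Then $\mathbb P(E)\le ue^{-h}$ with
$$h=c_1\Big[\min\big\{1,\sqrt{v\ell/d}\big\}+v\log(1+\ell/t)\Big],\tag{4.4}$$
where $c_1>0$ is universal. For fixed $d$ and $t$, we also have $\mathbb P(E)=O\big(u(\log\ell/\ell)^v\big)$ as $\ell\to\infty$, uniformly in $B,B'$.

*Proof.* Enlarging $B$ if necessary, we assume that the union has probability exactly $u$. Put $W=\Gamma_t-\Gamma_d$ and $R=W/\Gamma_t$. Then $W$ has density $f_v$ and is independent of $\Gamma_d$, while $R$ is Beta$(v,d)$ and is independent of $\Gamma_t$.

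*Step 1.* Let $p=u-\mathbb P(E)=\mathbb E|1_B(\Gamma_d)-1_{B'}(\Gamma_d+W)|$. We show that
$$p\ge cu\min\big\{1,\sqrt{v\ell/d}\big\}.\tag{4.5}$$
We may assume that $p/u$ is below a small universal constant.

Let $\chi$ be the symmetric triangular density on $[v,v+\sqrt v]$. By (4.2), $\chi+\sqrt v|\chi'|\le Cf_v$. Define the Lipschitz function $g(s)=\int1_{B'}(s+x)\chi(x)\,dx$. Since $\int\chi'=0$, we have $g'(s)=\int\{1_B(s)-1_{B'}(s+x)\}\chi'(x)\,dx$ almost everywhere. Therefore
$$\mathbb E|g(\Gamma_d)-1_B(\Gamma_d)|\le Cp,\qquad\mathbb E|g'(\Gamma_d)|\le Cp/\sqrt v .$$

Let $J$ be the interval between the $u/8$ and $1-u/8$ quantiles of $\Gamma_d$. Then
$$\mathbb P(\Gamma_d\in J\cap B)\ge u-p-u/4\ge u/4,\qquad\mathbb P(\Gamma_d\in J\setminus B)\ge1-5u/4\ge u/4 .$$
By Markov's inequality, $|g(\Gamma_d)-1_B(\Gamma_d)|>1/3$ with probability at most $3Cp<u/4$. So $J$ contains a point with $g\ge2/3$ and a point with $g\le1/3$. It follows that
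$$\tfrac13\min_Jf_d\le\mathbb E|g'(\Gamma_d)|\le Cp/\sqrt v .\tag{4.6}$$

The minimum of $f_d$ on $J$ is attained at an endpoint. The hazard rate of $\Gamma_d$ is nondecreasing, and its integral from the median to the right endpoint of $J$ is $\log(4/u)\ge\ell$. Hence $f_d\ge u\ell/(8|J|)$ at that endpoint. The reversed hazard rate is nonincreasing, which gives the same bound at the left endpoint. By (4.1), $|J|\le C(\sqrt{d\ell}+\ell)$. Thus $\min_Jf_d\ge cu\min\{1,\sqrt{\ell/d}\}$, and (4.6) gives (4.5).

*Step 2.* Let $I_1,I_2,I$ be intervals such that $W\in I_1$ and $R\in I_2$ imply $\Gamma_t=W/R\in I$. The two independence properties give
$$\mathbb P(E)\le u\,\mathbb P(W\notin I_1)+u\,\mathbb P(R\notin I_2)+u^2\,\frac{\sup f_v}{\inf_If_t}.\tag{4.7}$$
For the last term, note that $B'\cap I$ has Lebesgue measure at most $u/\inf_If_t$. Given $\Gamma_d$, the variable $\Gamma_t$ has a density bounded by $\sup f_v$.

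Take $h_0\ge1$, $y=h_0/v$ and $z=\sqrt{2y}+y$. Then $e^z-1-z\ge y$ and $e^{-z}-1+z\ge z^2/(2+z)\ge y$. So Chernoff's bound gives $\mathbb P(|\log(\Gamma_r/r)|>z)\le2e^{-ry}$ for every $r\ge1$. Choose
$$I_1=v[e^{-z},e^z],\qquad I_2=(v/t)[e^{-2z},e^{2z}],\qquad I=t[e^{-3z},e^{3z}].$$
The first two terms in (4.7) then sum to at most $6ue^{-h_0}$.

We have $ty\ge\max(h_0,t/v)\ge1$ and $z\le1/2+2y$. By (4.2),
$$h_0+\log\frac{\sup f_v}{\inf_If_t}\le h_0+C+\tfrac12\log\frac tv+3z+t(e^{3z}-1-3z)\le C_2tye^{C_2y}\le t(e^{2C_2y}-1)$$
for a universal $C_2$. The right side equals $\ell$ when $h_0=v\log(1+\ell/t)/(2C_2)$. With this choice,
$$\mathbb P(E)\le7ue^{-h_0}.\tag{4.8}$$
If this value of $h_0$ is less than one, (4.8) is trivial.

*Step 3.* By (4.5), $\mathbb P(E)\le ue^{-p/u}\le u\exp(-c\min\{1,\sqrt{v\ell/d}\})$. If $h_0\ge2\log7$, then (4.8) also gives $\mathbb P(E)\le ue^{-h_0/2}$. Otherwise $h_0$ is bounded and $h_0\le Cv\ell/d$, so $h_0\le C\min\{1,\sqrt{v\ell/d}\}$. In both cases (4.4) follows.

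For fixed $d$ and $t$, apply (4.7) with
$$I_1=[1/\ell,\ 2v\log\ell],\qquad I_2=[4v\log\ell/\ell,\ 1],\qquad I=[1/\ell,\ \ell/2].$$
The three terms are $O(u\ell^{-v})$, $O(u(\log\ell/\ell)^v)$ and $O(u\ell^te^{-\ell/2})$. □

**Lemma 4.6.** Put $\varepsilon=1/(kL)$ and $\kappa=c_1/(4\sqrt d)$. Suppose that $k\ge k_0$ and $|\log\theta|\le c\min(a_n,b_n)$, where $c$ is a sufficiently small universal constant. Then $P_1(\mathrm{Some}(\mathbf B))\le2/3$ implies
$$P_\theta(\mathrm{All}(\mathbf B))\le e^{-\kappa}\max\{P_1(\mathrm{Some}(\mathbf B)),\varepsilon\}.$$
For fixed $d,D,\xi$ and large $k$, the same holds when $|\log\theta|\le(1-\xi)w\log L/L$.

*Proof.* Write the maximum as $e^{-\ell}$, so that $\log(3/2)\le\ell\le L+\log L\le2L$. For any $t\in\{d+1,\dots,D\}$, the event $E=\{s_d\in B_d,\ s_t\in B_t\}$ contains $\mathrm{All}(\mathbf B)$. By Lemma 4.5, $P_1(E)\le e^{-\ell-h}$ with $h$ as in (4.4). Note that $2\kappa\le h\le C\ell$. By Lemma 4.4, it suffices to find $t$ for which $|\log\theta|\le q$, where
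$$q:=\frac{h-\kappa}{\sqrt{2t(\ell+h)}+\ell+h}\ge\frac{ch}{\sqrt{t\ell}+\ell}.$$

If $\ell\le d$, take $t=\min(D,2d)$, so that $v=\min(w,d)$. With $x=v\ell/d$, we get $h\ge c(\min\{1,\sqrt x\}+x)\ge c\sqrt x$. Hence $q\ge c\sqrt v/d\ge ca_n$, because $a_n^2\le\min(w/d^2,1/d)=v/d^2$.

If $\ell>d$, take $t=\min(D,\lceil2\ell\rceil)\le3\ell$. Then $q\ge c(v/\ell)\log(1+\ell/t)$. If $t=\lceil2\ell\rceil$, then $v\ge\ell$ and $q\ge c\ge ca_n$. Otherwise $t=D\le6L$ and $v=w$. Since $\log(1+x)/x$ is decreasing,
$$q\ge c\,\frac w{2L}\log\Big(1+\frac{2L}D\Big)\ge cb_n .$$
This proves the first claim.

For fixed $d$ and $D$, take $t=D$. For large $\ell$, the last statement of Lemma 4.5 allows $h=w\log\ell-w\log\log\ell-O(1)$. So there is $\ell_0\ge e$ such that $q\ge(1-\xi/2)w\log\ell/\ell$ for $\ell\ge\ell_0$. Since $\ell\le L+\log L$, this is at least $(1-\xi)w\log L/L$ for large $k$. For $\ell\le\ell_0$, (4.4) bounds $q$ below by a positive constant, whereas $\log L/L\to0$. □

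### 4.2 Proofs for Section 2

*Proof of Theorem 2.1.* The sequence $\Gamma_t/t$ is a reverse martingale. Doob's inequality gives
$$\mathbb E\max_{d\le t\le D}\Big(\frac{\Gamma_t}t-\frac{\Gamma_D}D\Big)^2\le4\Big(\frac1d-\frac1D\Big)=4a_n^2,\qquad\mathbb E\max_{d\le t\le D}\Big(\frac{\Gamma_t}t-1\Big)^2\le\frac4d .\tag{4.9}$$
By Lemma 4.1 and (4.9),
$$\frac1k\sum_{j=1}^k\max_{d\le t\le D}\big|H_j(t)-\gamma\Gamma_{j,t}/t\big|=O_P(\omega_n).$$
The first claim now follows from the first bound in (4.9), with $G_n=\sum_j\Gamma_{j,D}$. For the second claim, the variables $\min_t\Gamma_{j,t}/t$, $j\le k$, are i.i.d. with mean $\beta^-$ and variance at most $4/d$. The maxima are treated in the same way. □

*Proof of Theorem 2.2.* For any rules, $\max_j\Gamma_{j,d}\le\max_j\Gamma_{j,d_j}\le\max_j\Gamma_{j,D}$. By Lemma 4.2,
$$\mathbb E\left|\frac{2\max_j\Gamma_{j,d_j}}{x_d+x_D}-1\right|\le\frac{x_D-x_d+C}{2L}\le Cb_n .\tag{4.10}$$
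More precisely, the absolute value is at most $(x_D-x_d)/(2L)+O_P(1/L)$. For a fixed window, $x_D-x_d=w\log L+O(1)$. By Lemma 4.1,
$$\big|\max_jd_j\hat\gamma_j-\gamma\max_j\Gamma_{j,d_j}\big|\le\omega_n\big(D+\max_j\Gamma_{j,D}\big)=O_P(\omega_nL)$$
with probability tending to one. Both claims follow. □

*Proof of Theorem 2.3.* Put $Q_i=P_{\gamma_i}$, the law of $(tH_j(t))_{t\le D}$ for Pareto data with index $\gamma_i$. Fix $\mathbf B$, let $\mathbf B^c$ be the vector of complements, and put
$$u=Q_0(\mathrm{Some}(\mathbf B)),\qquad u'=Q_1(\mathrm{Some}(\mathbf B^c))=1-Q_1(\mathrm{All}(\mathbf B)).$$
After rescaling the sets, Lemma 4.6 gives
$$Q_1(\mathrm{All}(\mathbf B))\le e^{-\kappa}(u+\varepsilon)\ \text{ if }u\le\tfrac23,\qquad Q_0(\mathrm{All}(\mathbf B^c))\le e^{-\kappa}(u'+\varepsilon)\ \text{ if }u'\le\tfrac23 .\tag{4.11}$$
Observe that
$$Q_1(\mathrm{All}(\mathbf B))-Q_0(\mathrm{Some}(\mathbf B))=1-u-u'=Q_0(\mathrm{All}(\mathbf B^c))-Q_1(\mathrm{Some}(\mathbf B^c)).$$
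By (4.11), this quantity is at most $\varepsilon$ if $\min(u,u')\le2/3$. Otherwise it is negative. Lemma 4.3 thus provides rules for which the laws of one report are within $\varepsilon$ in total variation. The laws of the $k$ independent reports are within $k\varepsilon=1/L$.

Now assume $m\ge(D+L)^3$ and put $m'=m-1$. The vector with entries
$$\tilde\Gamma_t=m'\,\Gamma_{j,t}/\Gamma_{j,m'}=tH_j(t)/H_j(m'),\qquad t\le D,$$
is independent of $\Gamma_{j,m'}$. Its density with respect to $P_1$, on $s_D<m'$, is
$$\prod_{i=1}^D\Big(1-\frac i{m'}\Big)\cdot\Big(1-\frac{s_D}{m'}\Big)^{m'-1-D}e^{s_D}.$$
Choose $K=C(D+L)$ with $\mathbb P(\Gamma_D>K/2)\le\varepsilon/2$. Since $\mathbb P(\Gamma_{m'}\ge m'/2)\ge1/2$, independence gives $\mathbb P(\tilde\Gamma_D>K)\le\varepsilon$. On $s_D\le K$, the logarithm of the density is bounded in absolute value by
$$\zeta=C(D+L)^2/m\le C/(D+L).$$
For a sufficiently large universal $k_0$, we have $2\zeta\le\kappa$.

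Let $\tilde Q_i$ be the law of $\gamma_i\tilde\Gamma$. For every event $E$,
$$\tilde Q_i(E)\le e^\zeta Q_i(E)+\varepsilon,\qquad Q_i(E)\le e^\zeta\tilde Q_i(E)+\varepsilon .$$
If $u\le2/3$, these bounds and (4.11) give
$$\tilde Q_1(\mathrm{All}(\mathbf B))\le e^{\zeta-\kappa}\big\{e^\zeta\tilde Q_0(\mathrm{Some}(\mathbf B))+2\varepsilon\big\}+\varepsilon\le\tilde Q_0(\mathrm{Some}(\mathbf B))+3\varepsilon .$$
If $u'\le2/3$, the same argument applies to $\mathbf B^c$ with the indices exchanged, and yields the same conclusion. If $u,u'>2/3$, then $\tilde Q_1(\mathrm{All}(\mathbf B))\le1/2\le\tilde Q_0(\mathrm{Some}(\mathbf B))$ for large $k_0$.

By Lemma 4.3, there are rules $\tau_i$, depending on the data only through $\tilde\Gamma$, for which the laws of $(\tau_i,\gamma_i\tilde\Gamma_{\tau_i})$ are within $3\varepsilon$. These are shape rules. The report satisfies
$$d_j\hat\gamma_j=\gamma_i\tilde\Gamma_{\tau_i}\cdot\Gamma_{j,m'}/m' .$$
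The last factor is independent of $(\tau_i,\tilde\Gamma_{\tau_i})$ and has the same law for $i=0,1$, so it cannot increase the distance. Summing over the machines gives the bound $3/L$.

Under (2.2), use the last statement of Lemma 4.6 in (4.11). The rest of the proof is unchanged. □

*Proof of Theorem 2.4.* For Pareto data, (4.9) bounds the risk of $\hat\gamma_{DH}$ by $(kD)^{-1/2}+2a_n$. If $L\ge4D$, (4.10) bounds the risk of $\hat\gamma_{\max}$ by $Cb_n$, and by $(w\log L+O(1))/(2L)$ for a fixed window. If $L<4D$, then $wd\ge D/2$ gives $a_n\le\sqrt2\,w/D\le4\sqrt2\,b_n$. This proves the upper bounds.

For the lower bounds, take $\gamma_0,\gamma_1\in\Theta$ with $\gamma_1=\gamma_0e^\delta$, $\delta>0$. For every real $T$, we have $|T/\gamma_0-1|+|T/\gamma_1-1|\ge1-e^{-\delta}$. Hence, for any two rules,
$$\mathcal R_n\ge\tfrac12(1-e^{-\delta})\big(1-\|\mathbb Q_0-\mathbb Q_1\|_{TV}\big).$$
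Theorem 2.3 allows $\delta$ to be a small multiple of $\min(a_n,b_n)\le1$. For a fixed window, it allows $\delta=(1-\xi)w\log L/L$ for every $\xi\in(0,1)$, which gives the exact constant.

Finally, use the constant rule $d_j=D$, which is a shape rule, under both hypotheses. The Kullback–Leibler divergence is $kD(e^\delta-1-\delta)$. By Pinsker's inequality, $\delta$ can be a small multiple of $(kD)^{-1/2}$. □

*Proof of Corollary 2.1.* (i) We have $a_n\le d^{-1/2}$ and $b_n\le(D/L)\log(e+L/D)$, which gives sufficiency. Conversely, suppose that along a subsequence $d$ is bounded and $D/L$ is bounded away from zero. Then $a_n^2\ge1/\{d(d+1)\}$ and $b_n\ge D/\{(d+1)L\}$ are both bounded away from zero.

(ii) Note that $\sqrt{kD}\,a_n=\sqrt{kw/d}$, while $\sqrt{kD}\,b_n\ge\sqrt k/L\to\infty$.

(iii) The first statement follows from Theorem 2.1 and the central limit theorem for $G_n$. For the second, pass to a subsequence on which $kw/d$ is bounded away from zero. Theorem 2.3 then applies with $\gamma_0$ in the interior of $\Theta$ and $\gamma_1=\gamma_0\exp(c'/\sqrt{kD})$, for some $c'>0$. The two laws of $\sqrt{kD}(T-\gamma_0)$ are within $3/L\to0$ in total variation. They cannot converge to the distinct limits $N(0,\gamma_0^2)$ and $N(c'\gamma_0,\gamma_0^2)$. □

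### 4.3 Proofs for Section 3

*Proof of Theorem 3.1.* For a blind rule, the event $\{d_j=t\}$ is independent of $\Gamma_{j,t}$. So, conditionally on $d_1,\dots,d_k$, the sum $G=\sum_j\Gamma_{j,d_j}$ has the Gamma law with shape $N\ge k$. Therefore $(G-N)/\sqrt N\xrightarrow{d}N(0,1)$. By Lemma 4.1, with probability tending to one,
$$\frac1{\sqrt N}\Big|\sum_jd_j\hat\gamma_j-\gamma G\Big|\le\sqrt{kD}\,\omega_n\Big(1+\frac GN\Big)=o_P(1).\qquad□$$

*Proof of Theorem 3.2.* Represent the sample in machine $j$ through its own tail quantile function. Lemma 4.1 then holds with $\bar\omega$ in place of $\omega$. The proofs of Theorems 2.1, 2.2 and 3.1 use the distribution of the data only through that lemma. □
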